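# On the Intelligent Proportional Controller with a Modulated Delay: Exponential Convergence and Mode Locking

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant delay in its estimator, the intelligent proportional controller cannot exponentially stabilize a linear plant of relative degree two or more. We ask whether this obstruction survives when the delay $\tau(t)$ is smooth and periodic, with $\dot\tau<1$. Assume that the loop with constant delay $\tau_0$ has all its characteristic roots in the open left half-plane. For every such delay close enough to $\tau_0$ in a $C^m$ norm, we prove that the plant state converges exponentially, for compatible Lipschitz initial data, if and only if the circle map $t\mapsto t-\tau(t)$ has periodic orbits and all of them are hyperbolic. In particular, an arbitrarily small resonant modulation removes the obstruction. For arbitrary gains and amplitudes, we show that the Lyapunov exponents of this map bound the convergence rate. In the hyperbolic case, the bound is sharp up to finitely many modes.

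## I. Introduction

The intelligent proportional (iP) controller of Fliess and Join [2] estimates the unknown part of the dynamics and cancels it. In its simplest version, the estimate uses the output derivative and the input applied $\tau$ seconds earlier. Belhadjoudja, Maghenem and Witrant [1] showed that, for a linear plant of relative degree at least two, the closed loop is a neutral delay system whose characteristic roots approach the imaginary axis. No choice of the gains and of the constant $\tau$ then gives exponential stability.

The same obstruction is classical in repetitive control, where it is removed by filtering the delayed signal [3]. Digital implementation changes the problem by making the memory finite-dimensional; see [4] for the sampled iP controller and first-order plants. For critical neutral equations with constant delay, the available results concern weaker forms of stability [5]–[7]. Delay modulation can stabilize retarded systems, as shown in [8], [9] by averaging a fast modulation into a distributed delay. The closest works to ours are those of Otto, Müller and Radons [10], [11]. They view $t\mapsto t-\tau(t)$ as a circle map and show that mode locking changes the tail of the Lyapunov spectrum of a retarded equation. To our knowledge, it has not been asked whether mode locking decides the exponential convergence of a critical neutral loop.

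We answer this question for the iP loop with relative degree at least two, compatible Lipschitz initial data, and smooth periodic delays with $\dot\tau<1$. Call a delay *locked* if its circle map has periodic orbits, all hyperbolic. We prove the following.

- Without locking, exponential convergence is impossible. With locking, the rate is at most an explicit number $\lambda_*$ that depends only on the delay (Theorem 1).
- With locking, every rate below $\lambda_*$ is achieved on a subspace of initial conditions of finite codimension (Theorem 2).
- If the loop with constant delay $\tau_0$ has no root in the closed right half-plane, and $\tau$ is $C^m$-close to $\tau_0$, then locking is necessary and sufficient for exponential convergence (Theorem 3).

Convergence refers to the plant state. In Theorem 3 the input stays bounded and decays exponentially in the mean, but in general not uniformly.

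The main difficulty is that the nominal loop has no stability margin, while a modulation of the delay is not a small perturbation in operator norm. We overcome this using the fact that a smooth change of time preserves the $H^{1/2}$ energy up to a smoothing term. On the circle, this fact comes from the representation theory of diffeomorphism groups [12]. We also borrow from hyperbolic dynamics the idea of adapting the state space to sinks and sources; see, e.g., [13].

Section II states the problem and Section III collects the tools. Section IV contains the theorems and their proofs, and Section V applies them.

**Notation.** For a map $\phi$, we write $\phi^n$ for its $n$th iterate. With the unitary Fourier transform, the norm of $H^s=H^s(\mathbb R)$ is given by $\|U\|_s^2:=\int(1+\omega^2)^s|\hat U|^2d\omega$, and
$$[U]^2:=\int|\omega||\hat U|^2d\omega=\frac1{2\pi}\iint\frac{|U(t)-U(s)|^2}{(t-s)^2}\,dt\,ds .$$
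The norm $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant. The symbol $\lesssim$ denotes an inequality up to a constant factor.

## II. Problem Statement

As in [1], the plant is $P(d/dt)y=Q(d/dt)u$, where
$$P(z)=\alpha_1z^a+\dots+\alpha_{a+1},\qquad Q(z)=\beta_1z^b+\dots+\beta_{b+1},\qquad \alpha_1\beta_1\ne0 .$$
Throughout, the relative degree is $r:=a-b\ge2$. For $\alpha\neq0$ and $K\in\mathbb R$, the iP controller is
$$u=-\frac1\alpha(Ky+\hat F),\qquad \hat F(t)=\dot y(t)-\alpha u(t-\tau(t)).$$
The only change from [1] is that $\tau$ depends on time.

A delay is *admissible* if it is $C^\infty$, periodic with some period $T$, and satisfies $\tau>0$ and $\dot\tau<1$. We set
$$\phi(t):=t-\tau(t),\qquad \psi:=\phi^{-1}.$$
Both maps induce diffeomorphisms of the circle $\mathbb R/T\mathbb Z$.

Let $\dot x=Ax+Bu$, $y=Cx$ be the observer canonical form of the plant. Then $B\ne0$ and $CB=0$. With $\Gamma:=C(A+KI)/\alpha$, the closed loop reads
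$$\dot x=Ax+Bu,\qquad u=u\circ\phi-\Gamma x. \tag{1}$$
The method of steps gives a unique solution for every integrable input history. Iterating the second equation gives
$$u\circ\psi^n=u-\sum_{j=1}^n\Gamma x\circ\psi^j . \tag{2}$$

An *initial condition* consists of $x_0\in\mathbb R^a$ and a Lipschitz function $u_0$ on $[\phi(0),0]$. It is *compatible* if $u_0(0)=u_0(\phi(0))-\Gamma x_0$. In that case $u$ is locally Lipschitz and $x$ is $C^1$.

**Definition 1.** The loop is *exponentially convergent* with rate $\sigma>0$ if there is $\kappa$ such that, for all compatible initial conditions,
$$|x(t)|\le\kappa e^{-\sigma t}\big(|x_0|+\|u_0\|_{\rm Lip}\big),\qquad t\ge0. \tag{3}$$

For a constant delay, the root chain found in [1] rules out (3). We want to know which admissible delays achieve it.

## III. Preliminaries

### A. The Loop with Constant Delay

Let $L(z):=\Gamma(zI-A)^{-1}B=(z+K)Q(z)/(\alpha P(z))$. For $\tau\equiv\tau_0$, the characteristic function of (1) is
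$$\Delta(z):=\alpha_1\det\begin{bmatrix}zI-A&-B\\ \Gamma&1-e^{-\tau_0z}\end{bmatrix}=P(z)\big(1+L(z)-e^{-\tau_0z}\big). \tag{4}$$
By [1, Lemma 1], $\Delta$ has roots $z_k=2\pi ik/\tau_0+o(1)$ as $|k|\to\infty$. Theorem 3 uses the following assumption, which we verify for large classes of plants in Section V.

**Assumption 1.** $\Delta(z)\ne0$ whenever $\operatorname{Re}z\ge0$.

**Lemma 1.** Under Assumption 1, there are an integer $N\ge1$ and $c>0$ such that $|1+L(i\omega)|^2\ge1+c\,\omega^{-2N}$ for all large $|\omega|$.

*Proof.* Write $z_k=-\eta_k+i\omega_k$, with $\eta_k>0$. Since $L'(z)=O(|z|^{-2})$, for large $k$ we have
$$|1+L(i\omega_k)|\ge|1+L(z_k)|-O(\eta_k/k^2)=e^{\tau_0\eta_k}-O(\eta_k/k^2)>1 .$$
The function $|1+L(i\omega)|^2-1$ is rational and even, and it vanishes at infinity. Being positive along $\omega_k$, it is asymptotic to a positive multiple of some $\omega^{-2N}$. ∎

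### B. Locked Delays

**Definition 2.** An admissible delay is *locked* if, for some integers $k,\ell\ge1$, the map
$$h:=\phi^k+\Theta,\qquad \Theta:=\ell T,$$
has fixed points, and $h'\ne1$ at each of them. We then set
$$\lambda_*:=\frac1\Theta\min_{h(p)=p}|\log h'(p)|>0 .$$

For a locked delay, the fixed points of $h$ are isolated. They alternate between *sinks*, where $h'<1$, and *sources*, where $h'>1$. Since $\phi$ commutes with $h$, it maps sinks onto sinks and sources onto sources.

### C. Change of Time in $H^{1/2}$

For $\eta\ge0$, let $S_\eta U:=e^{-\eta\tau}\,(U\circ\phi)$.

**Lemma 2.** Fix an integer $N\ge1$ and $\tau_0,\eta_1>0$. Suppose that
$$\varepsilon:=\|\tau-\tau_0\|_{C^{2N+3}}\le\tfrac12\min(1,\tau_0).$$
Then, for real $U\in H^{1/2}$ and $0\le\eta\le\eta_1$,
$$[S_\eta U]^2-e^{-2\eta\tau_0}[U]^2\lesssim\varepsilon\big(\|U\|_{-N}^2+\eta\|U\|_{1/2}^2\big), \tag{5}$$
$$\|S_\eta U-e^{-\eta\tau_0}U(\cdot-\tau_0)\|_{-N-1}\lesssim\varepsilon\|U\|_{-N}. \tag{6}$$
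The constants depend only on $N,\tau_0,\eta_1$.

*Proof.* The function $\psi(t)-t-\tau_0$ is $O(\varepsilon)$ in $C^{2N+3}$. Hence
$$\mathcal L(t,s):=\log\frac{\psi(t)-\psi(s)}{t-s}=\log\int_0^1\psi'(s+\theta(t-s))\,d\theta$$
is $O(\varepsilon)$ in $C^{2N+2}(\mathbb R^2)$. Consider the symmetric kernel
$$\mathcal K:=\partial_t\partial_s\mathcal L=\frac{\psi'(t)\psi'(s)}{(\psi(t)-\psi(s))^2}-\frac1{(t-s)^2}=\frac{\psi'(t)\psi'(s)e^{-2\mathcal L}-1}{(t-s)^2}.$$
Using the first expression for $|t-s|\le1$ and the last one elsewhere, we get
$$|\partial_t^i\partial_s^j\mathcal K|\lesssim\frac{\varepsilon}{1+(t-s)^2},\qquad i,j\le N. \tag{7}$$
Moreover $\int\mathcal K(t,s)\,ds=0$, because $\partial_t\mathcal L\to0$ as $|s|\to\infty$. A change of variables therefore gives
$$[U\circ\phi]^2-[U]^2=\frac1{2\pi}\iint|U(t)-U(s)|^2\mathcal K=-\frac1\pi\iint U(t)U(s)\mathcal K .$$
Write $U=(1+d/dt)^NV$, so that $\|V\|_0=\|U\|_{-N}$. Integrating by parts, and using (7) and Schur's test, we obtain
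$$\big|[U\circ\phi]^2-[U]^2\big|\lesssim\varepsilon\|U\|_{-N}^2 .$$

Next, $e^{-\eta\tau}=e^{-\eta\tau_0}(1+\mu)$ with $\|\mu\|_{C^1}\lesssim\eta\varepsilon$. By interpolation between $L^2$ and $H^1$, multiplication by $\mu$ has norm $O(\eta\varepsilon)$ on $H^{1/2}$, and composition with $\phi$ has norm $O(1)$. This proves (5).

By duality, (6) follows from
$$\big\|\psi'\cdot(e^{-\eta\tau}\zeta)\circ\psi-e^{-\eta\tau_0}\zeta(\cdot+\tau_0)\big\|_N\lesssim\varepsilon\|\zeta\|_{N+1}.$$
By the chain rule, the derivative of order $j\le N$ of the function on the left is
$$e^{-\eta\tau_0}\big(\zeta^{(j)}\circ\psi-\zeta^{(j)}(\cdot+\tau_0)\big)+\sum_{i\le j}O(\varepsilon)\,\zeta^{(i)}\circ\psi .$$
The difference in parentheses equals $(\psi(t)-t-\tau_0)\int_0^1\zeta^{(j+1)}\circ\psi_\theta\,d\theta$, where $\psi_\theta(t):=\theta\psi(t)+(1-\theta)(t+\tau_0)$. Since $\psi_\theta'\ge2/3$, every term has $L^2$ norm $O(\varepsilon\|\zeta\|_{N+1})$. ∎

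## IV. Main Results

### A. Lack of Exponential Convergence and a Bound on the Rate

The first result needs neither Assumption 1 nor a small modulation.

**Theorem 1.** Consider (1) with any $\alpha\ne0$, any $K$, and an admissible delay.

- If the delay is not locked, the loop is not exponentially convergent.
- If the delay is locked, the loop is not exponentially convergent with any rate $\sigma>\lambda_*$.

*Proof.* For $p\in(\phi(0),0]$, put $p_n:=\psi^n(p)$ and $D_n:=(\psi^n)'(p)$. Note that $p_n$ grows linearly in $n$. We call $\lambda:=\lim(\log D_n)/p_n$, when it exists, the *exponent* of $p$.

*Step 1: choice of an orbit.* Every orbit of $\psi$ meets $(\phi(0),0]$. If the delay is locked, some periodic orbit has $|\lambda|=\lambda_*$. If it is not locked but the circle map has periodic orbits, one of them has multiplier one, and so $\lambda=0$. If there is no periodic orbit, the circle map is uniquely ergodic [14, Ch. 11]. Then $\frac1n\log(\psi^n)'$ converges uniformly to a constant, which is zero because $\int_0^T(\psi^n)'=T$.

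It thus suffices to rule out every rate $\sigma>|\lambda|$, where $\lambda$ is the exponent of a point $p$.

Choose a compatible initial condition for which $u$ is piecewise $C^1$ near $p$, with $\dot u(p^+)\ne\dot u(p^-)$. If $p<0$, take $x_0=0$ and a narrow tent function centered at $p$. If $p=0$, take $x_0=0$ and a smooth $u_0$ that vanishes near $\phi(0)$ and equals $t$ near $0$. Suppose that $|x(t)|\lesssim e^{-\sigma t}$ with $\sigma>|\lambda|$.

*Step 2: shrinking windows.* Pick $\delta>0$ with $|\lambda|+2\delta<\sigma$, and set
$$\rho_n:=e^{-(\max(\lambda,0)+\delta)p_n},\qquad W_n:=[p-\rho_n,p+\rho_n].$$
Then
$$e_n:=\rho_n\sum_{j=0}^nD_j\to0,\qquad D_n\rho_n^2\,e^{\sigma p_n}\to\infty . \tag{8}$$
If $(\psi^i)'\le2D_i$ on $W_n$ for all $i<j$, then $|\log((\psi^j)'/D_j)|\lesssim e_n$ on $W_n$, since $\log\psi'$ is Lipschitz. By induction, for large $n$,
$$D_j/2\le(\psi^j)'\le2D_j\quad\text{on }W_n,\qquad 0\le j\le n .$$

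Let $v_j:=u\circ\psi^j$. By (2), $v_j$ converges near $p$ to a continuous function $v_\infty$, with uniform error $O(e^{-\sigma p_j})$. Integrating $Bu=\dot x-Ax$ shows that, for every interval $J\subset W_n$,
$$\Big|\int_Jv_n\,(\psi^n)'\Big|=\Big|\int_{\psi^n(J)}u\Big|\lesssim e^{-\sigma p_n}. \tag{9}$$
Taking $J=W_n$ and using (8), we find $v_\infty(p)=0$. Hence $|v_j(p)|\lesssim e^{-\sigma p_j}$.

*Step 3: the corner persists.* On $W_n\setminus\{p\}$, differentiating (2) gives
$$v_j'=\dot u-\sum_{i=1}^j(\psi^i)'\,\big(\Gamma A\,x\circ\psi^i+\Gamma B\,v_i\big).$$
Let $G_n:=\max_{j\le n}\sup_{W_n\setminus\{p\}}|v_j'|$. The $i$th term of the sum is $O\big(D_ie^{-\sigma p_i}+D_i\rho_nG_n\big)$. As $\sum D_ie^{-\sigma p_i}<\infty$, we get $G_n\lesssim1+e_nG_n$, so $G_n$ is bounded.

The terms with $i_0<i\le n$ therefore contribute $O\big(\sum_{i>i_0}D_ie^{-\sigma p_i}+e_n\big)$, and each fixed term is continuous at $p$. Consequently $v_n'=d_\pm+o(1)$, uniformly on the right and left halves of $W_n$, where
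$$d_\pm:=\dot u(p^\pm)-\sum_{i\ge1}D_i\,\Gamma\dot x(p_i).$$
Since $d_+\ne d_-$, one of these numbers, say $d$, is nonzero. On the corresponding half $J$ of $W_n$, we have $v_n(t)=v_n(p)+(d+o(1))(t-p)$. Thus
$$\Big|\int_Jv_n(\psi^n)'\Big|\ge\tfrac18|d|D_n\rho_n^2-O(e^{-\sigma p_n}),$$
which contradicts (8) and (9). ∎

### B. The Bound Is Sharp up to Finitely Many Modes

Let the delay be locked. Fix a source $t_0>0$ and put $\mathcal I:=(\phi(t_0),t_0)$. The sources cut $\mathcal I$ into finitely many $h$-invariant intervals, which we call *basins*. Each basin contains exactly one sink. Let $\pi(t)$ be the sink in the basin of $t$.

For $s\in(0,1)$, let $w(t):=|t-\pi(t)|^{-1-s}$. Let $\mathcal V$ be the space of complex functions $v=v^\flat+v^\sharp$ on $\mathcal I$, where $v^\flat$ is constant on each basin and
$$\|v\|_{\mathcal V}:=\max|v^\flat|+\int_{\mathcal I}|v^\sharp|\,w<\infty .$$
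The decomposition is unique, because $w$ is not integrable at the sinks. The space $\mathcal V$ embeds in $L^1$, and it contains every bounded measurable function that is Lipschitz near the sinks.

On the Banach space $\mathcal B:=\mathbb C^a\times\mathcal V$, consider the monodromy operator of (1),
$$M:\big(x(t_0),\,u|_{\mathcal I}\big)\mapsto\big(x(t_0+\Theta),\,u(\cdot+\Theta)|_{\mathcal I}\big).$$

**Lemma 3.** The operator $M$ is bounded on $\mathcal B$, and its essential spectral radius is at most $e^{-s\lambda_*\Theta}$.

*Proof.* Let $\xi=(x(t_0),v)$. Since $\psi^k(h(t))=t+\Theta$, identity (2) gives
$$M\xi=\big(0,\,v^\sharp\circ h\big)+\big(x(t_0+\Theta),\,v^\flat-g\big),\qquad g:=\sum_{j=1}^k\Gamma x\circ\psi^j\circ h . \tag{10}$$

We first bound the spectral radius of the first term. The function $J:=w/\big((w\circ h)\,h'\big)$ extends continuously to the closure of each basin. It equals $(h')^s$ at the sink and $1/h'$ at the endpoints, so $J\le e^{-s\lambda_*\Theta}$ at these three points. An orbit of $h$ spends a uniformly bounded number of steps outside any given neighborhood of them. Changing variables, we find, for every $\gamma<s\lambda_*$,
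$$\int|v^\sharp\circ h^n|\,w\le\Big(\sup\prod_{j<n}J\circ h^j\Big)\int|v^\sharp|\,w\lesssim e^{-\gamma n\Theta}\int|v^\sharp|\,w .$$

It remains to show that the second term of (10) is compact. Only $\xi\mapsto g$ needs attention, since the rest has finite rank. Let $\|\xi\|\le1$. By the method of steps, $x$ is bounded in $W^{1,1}(t_0,t_0+\Theta)$.

For each sink $q\in\mathcal I$, the definition of the norm gives $\big|\int_q^t|v|\big|\lesssim|t-q|$. On each step, $u$ is the sum of some $v\circ\phi^j$ and a bounded function. Since $\phi$ preserves sinks, the same estimate holds for $u$ at every sink $q\in(t_0,t_0+\Theta)$. Hence $|x(t)-x(q)|\lesssim|t-q|$.

It follows that $g$ is bounded in $W^{1,1}(\mathcal I)$ and that
$$|g-g\circ\pi|\,w\lesssim|t-\pi(t)|^{-s}.$$
The right-hand side is integrable. By Helly's selection theorem and dominated convergence, these functions $g$ form a relatively compact subset of $\mathcal V$. ∎

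**Theorem 2.** Consider (1) with any $\alpha\ne0$, any $K$, and a locked delay. For each $\sigma\in(0,\lambda_*)$, estimate (3) holds on a subspace of finite codimension in the space of compatible initial conditions.

*Proof.* Choose $s$ with $\sigma<s\lambda_*$. By Lemma 3, the spectrum of $M$ in $\{|z|\ge e^{-\sigma\Theta}\}$ has a Riesz projection of finite rank. On its kernel, $\|M^n\xi\|\lesssim e^{-\sigma n\Theta}\|\xi\|$. The linear map from compatible initial conditions to $\xi=(x(t_0),u|_{\mathcal I})\in\mathcal B$ is bounded. Finally, $|x|\lesssim\|M^n\xi\|$ on $[t_0+n\Theta,t_0+(n+1)\Theta]$. ∎

### C. A Necessary and Sufficient Condition

We now show that, for small modulations, the finitely many remaining modes also decay. Lemma 3 gives no bound on their number as the modulation shrinks, so we need an estimate that treats all frequencies at once.

**Lemma 4.** Let Assumption 1 hold, and let $N$ be as in Lemma 1. There is $\varepsilon_0>0$ with the following property. Let $\tau$ be admissible, with $\varepsilon:=\|\tau-\tau_0\|_{C^{2N+3}}\le\varepsilon_0$, and let $f_1,f_2$ be real, smooth and compactly supported. Then the solution of
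$$\dot x=Ax+Bu+f_1,\qquad u=u\circ\phi-\Gamma x+f_2 \tag{11}$$
that vanishes near $-\infty$ belongs to $H^{-N}(\mathbb R)$.

*Proof.* We work with real functions supported in a fixed half-line $[t_-,\infty)$ that contains the supports of $f_1$ and $f_2$. Define $\mathcal T_\eta:H^1\times H^{1/2}\to L^2\times H^{1/2}$ by
$$\mathcal T_\eta(X,U):=\big(\dot X+(\eta I-A)X-BU,\;\;U+\Gamma X-S_\eta U\big).$$
For $(X,U)=e^{-\eta t}(x,u)$, system (11) becomes $\mathcal T_\eta(X,U)=e^{-\eta t}(f_1,f_2)$. We assume $\varepsilon\le\frac12\min(1,\tau_0)$. Implicit constants below do not depend on $\eta$ or $\tau$.

*Step 1: large $\eta$.* For large $\eta$, the first equation is solved by a causal convolution. The resulting map $U\mapsto\Gamma X$ has norm at most $\sup_\omega|L(\eta+i\omega)|$ on $H^{1/2}$. The operator $S_\eta$ is also causal, and has norm $O((1+\eta)e^{-\eta\tau_0/2})$. Both norms tend to zero. Hence $\mathcal T_{\eta_1}$ is invertible for some $\eta_1>0$ independent of $\tau$.

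From now on, let $0<\eta\le\eta_1$ and $z=\eta+i\omega$. For any $(X,U)\in H^1\times H^{1/2}$, put
$$(F_1,F_2):=\mathcal T_\eta(X,U),\qquad E^2:=\|U\|_{-N}^2+\eta\|U\|_{1/2}^2 .$$
For large $|\omega|$, we have $|1+L(z)|^2=|1+L(i\omega)|^2+O(\eta/\omega^2)$. By Lemma 1, we can thus fix $\Omega\ge1+2\|A\|$ such that
$$|1+L(z)|^2-e^{-2\eta\tau_0}\gtrsim\eta+\omega^{-2N},\qquad|\omega|\ge\Omega . \tag{12}$$

*Step 2: low frequencies.* Let $R:=S_\eta U-e^{-\eta\tau_0}U(\cdot-\tau_0)$. The matrix in (4) maps $(\hat X,\hat U)$ to $(\hat F_1,\hat F_2+\hat R)$. By Assumption 1, its inverse is bounded on the compact set $0\le\eta\le\eta_1$, $|\omega|\le\Omega$. Using (6), we get
$$\int_{|\omega|\le\Omega}\big(|\hat X|^2+|\hat U|^2\big)\lesssim\|F_1\|_0^2+\|F_2\|_0^2+\varepsilon^2E^2 . \tag{13}$$

*Step 3: high frequencies.* For $|\omega|\ge\Omega$,
$$\hat X=(zI-A)^{-1}(B\hat U+\hat F_1),\qquad \widehat{S_\eta U}=(1+L(z))\hat U+\Gamma(zI-A)^{-1}\hat F_1-\hat F_2 . \tag{14}$$
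Put $Z:=\int(|\hat F_1|+|\omega||\hat F_2|)\,|\hat U|\,d\omega$. The second identity gives
$$[S_\eta U]^2\ge\int_{|\omega|\ge\Omega}|\omega|\,|1+L(z)|^2|\hat U|^2-O(Z).$$
Comparing this with (5), and using (12), we obtain
$$\int_{|\omega|\ge\Omega}|\omega|\big(\eta+\omega^{-2N}\big)|\hat U|^2\lesssim\int_{|\omega|\le\Omega}|\hat U|^2+\varepsilon E^2+Z .$$
Together with (13), this yields $E^2\lesssim\|F_1\|_0^2+\|F_2\|_0^2+\varepsilon E^2+Z$. For $\varepsilon_0$ small, we conclude that
$$E^2\lesssim\|F_1\|_0^2+\|F_2\|_0^2+Z . \tag{15}$$

*Step 4: continuation in $\eta$.* By the Cauchy–Schwarz inequality,
$$Z\le\eta^{-1/2}\big(\|F_1\|_0+\|F_2\|_{1/2}\big)E .$$
Thus (15) bounds $\|U\|_{1/2}$, and (13)–(14) then bound $\|X\|_1$. So $\mathcal T_\eta$ is bounded below, uniformly on compact subsets of $(0,\eta_1]$. It is norm-continuous in $\eta$ and invertible at $\eta_1$. By the method of continuity, it is invertible for all $\eta\in(0,\eta_1]$. Uniqueness for (11) then shows that $e^{-\eta t}(x,u)\in H^1\times H^{1/2}$ for all these $\eta$.

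We may therefore apply (15) to $(X,U)=e^{-\eta t}(x,u)$, now with the bound
$$Z\le\big(\|F_1\|_N+\|F_2\|_{N+1}\big)E .$$
The norms of $F_i=e^{-\eta t}f_i$ are bounded uniformly in $\eta$. Hence so is $\|U\|_{-N}$ and, by (13)–(14), so is $\|X\|_{-N}$. Letting $\eta\to0$ proves the lemma. ∎

**Theorem 3.** Let Assumption 1 hold. There are an integer $m$ and $\varepsilon_0>0$, depending only on the plant and on $(\alpha,K,\tau_0)$, such that the following is true for every admissible delay, of any period, with $\|\tau-\tau_0\|_{C^m}\le\varepsilon_0$:

> *The iP loop is exponentially convergent if and only if the delay is locked.*

In the locked case, there is $\sigma>0$ such that, for all compatible initial conditions and all $t\ge0$,
$$e^{\sigma t}\Big(|x(t)|+\int_t^{t+1}|u|\Big)+|u(t)|\lesssim|x_0|+\|u_0\|_{\rm Lip}. \tag{16}$$
If $0$ is not a sink, (16) also holds without compatibility.

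*Proof.* Necessity follows from Theorem 1. For sufficiency, take $m=2N+3$ and $\varepsilon_0$ from Lemma 4, and apply Lemma 3 with $s=1/2$. The Riesz projection $\Pi$ for the spectrum of $M$ in $\{|z|\ge1\}$ has finite rank. We show that $\Pi=0$.

*Step 1: a dense set of states.* Let $\mathcal Z$ be the set of states $(x(t_0),u|_{\mathcal I})$ produced by (11) from rest, with real $f_1,f_2\in C_c^\infty(-\infty,t_0)$. We claim that $\mathcal Z$ spans a dense subspace of $\mathcal B$.

First, $C_c^\infty(\mathcal I)$ is dense in $\mathcal V$. Indeed, $v^\sharp$ can be approximated by smooth functions supported away from the fixed points, and $v^\flat$ can be cut off near the sources, where $w$ is bounded.

Now let $\bar x\in\mathbb R^a$, and let $v\in C_c^\infty(\mathcal I)$ be real. Take a smooth function $\chi_\delta$ with values in $[0,1]$, equal to $1$ near $t_0$ and to $0$ on $(-\infty,t_0-\delta]$. For $t\le t_0$, define
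$$\tilde x(t):=\chi_\delta(t)\,e^{(A-B\Gamma)(t-t_0)}\bar x,\qquad \tilde u:=v-\Gamma\tilde x .$$
For small $\delta$, this pair satisfies (1) near $t_0$ and vanishes before $\phi(t_0)$. Its residuals in (1) are therefore admissible choices of $f_1,f_2$. So $(\bar x,\tilde u|_{\mathcal I})\in\mathcal Z$, and this state tends to $(\bar x,v)$ in $\mathcal B$ as $\delta\to0$. The claim follows.

*Step 2: $\Pi$ vanishes on $\mathcal Z$.* For $\zeta\in C_c^\infty((t_0,\infty);\mathbb R^{a+1})$, define the continuous functional
$$\Lambda_\zeta(\xi):=\int\zeta\cdot(x,u)\,dt,$$
where $(x,u)$ solves (1) from the state $\xi\in\mathcal B$ at time $t_0$. If all these functionals vanish at $\xi$, then $M\xi=0$. Since $M$ is injective on the range of $\Pi$, they separate the points of this finite-dimensional space.

Let $\xi\in\mathcal Z$. By Lemma 4, the corresponding solution lies in $H^{-N}$. The translates $\zeta(\cdot-n\Theta)$ tend weakly to zero in $H^N$, so $\Lambda_\zeta(M^n\xi)\to0$. We also have $M^n(I-\Pi)\xi\to0$. Hence $\Lambda_\zeta(M^n\Pi\xi)\to0$ for every $\zeta$, which gives $M^n\Pi\xi\to0$. All eigenvalues of $M$ on the range of $\Pi$ have modulus at least one, so $\Pi\xi=0$.

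*Step 3: conclusion.* By density, $\Pi=0$, and the spectral radius of $M$ is less than one. On $[t_0+n\Theta,t_0+(n+1)\Theta]$, both $\sup|x|$ and $\int|u|$ are $O(\|M^n\xi\|)$. This gives the exponential terms in (16), and the bound on $|u(t)|$ then follows from (2).

Without compatibility, $u$ is piecewise Lipschitz, with jumps only on the orbit of $0$. If $0$ is not a sink, this orbit contains no sink. The initial condition is then still mapped boundedly into $\mathcal B$, and the same argument applies. ∎

**Remark 1.** The decay of $u$ in the mean cannot be improved to $u(t)\to0$. If $u(t)\to0$ for a compatible initial condition, then (2) gives $u=\sum_{j\ge1}\Gamma x\circ\psi^j$. Near a source, $(\psi^j)'$ decays geometrically and $\dot x$ is bounded, so $u$ is $C^1$ there. This fails whenever the history has a corner at a source. In that case the input keeps peaks of nonvanishing height, whose area decays exponentially.

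**Remark 2.** A small modulation gives a small rate. By Theorem 1, every rate satisfies
$$\sigma\le\lambda_*\le\frac{\max|\log(1-\dot\tau)|}{\min\tau}.$$
The proof of Theorem 3 does not give an explicit lower bound on $\sigma$.

## V. Examples

**Example 1.** Take the second example of [1], namely $\ddot y=y+u$ with $\alpha=0.1$, $K=5$ and $\tau_0=0.1$. Then
$$1+L(z)=\frac{z^2+10z+49}{z^2-1},\qquad|1+L(i\omega)|^2=1+\frac{2400}{(1+\omega^2)^2}.$$
By the maximum principle, $|z^2-1|<|z^2+10z+49|$ for $\operatorname{Re}z\ge0$. So Assumption 1 holds, with $N=2$.

Let $T=0.1$ and
$$\tau(t)=\bar\tau+\epsilon\cos(2\pi t/T). \tag{17}$$
If $|\bar\tau-T|<\epsilon$, the map $h=\phi+T$ has two fixed points per period, and $0$ is not one of them. Their multipliers are $1\pm\nu$, where
$$\nu=\frac{2\pi}T\sqrt{\epsilon^2-(\bar\tau-T)^2}.$$
For every small $\epsilon>0$ and every such $\bar\tau$, the signals $y$ and $\dot y$ therefore converge exponentially from every Lipschitz input history. This includes the zero history used in [1]. The rate in (3) is at most $T^{-1}\log(1+\nu)$. At $|\bar\tau-T|=\epsilon$ the two fixed points merge, and exponential convergence is lost.

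**Example 2.** Take any loop satisfying Assumption 1, fix any period $T$, and use (17). Let $\bar\tau$ range over a small open interval around $\tau_0$, and let $\epsilon>0$ be small. Then *the mean delays that give exponential convergence form an open dense subset of this interval, whose measure tends to zero with $\epsilon$.*

To see this, note that (17) yields Arnold's family of circle maps. The parameters $\bar\tau$ with periodic orbits have dense interior [14, Ch. 11], and their measure tends to zero with $\epsilon$ [15]. For each $(k,\ell)$, the equation $\phi^k(t)+\ell T=t$ defines $\bar\tau$ as a smooth function of $t$, because $\partial_{\bar\tau}\phi^k\le-1$. A multiplier equal to one occurs only at critical values of this function, which form a null set by Sard's theorem. Since locking is an open condition, Theorem 3 gives the assertion.

**Example 3.** Assumption 1 can be met by tuning for each of the two classes of plants below. For these plants, the delay (17) with $\bar\tau=T=\tau_0$ and any small $\epsilon>0$ therefore gives exponential convergence.

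*Minimum-phase plants with $r=2$, stable or not.* Take any $K>0$ and $\tau_0>0$. Write
$$\frac{\beta_1P(z)}{\alpha_1(z+K)Q(z)}=z+R(z),$$
where $R$ is bounded on $\operatorname{Re}z\ge0$. With $\mu:=\beta_1/(\alpha\alpha_1)$, a root of $\Delta$ in this half-plane satisfies $z+R+\mu=e^{-\tau_0z}(z+R)$. Choose $\alpha$ so that $\mu>2\sup|R|$. Then $|z+R+\mu|>|z+R|$, and there is no such root.

*Stable plants with $Q(0)\ne0$, provided that $r$ is odd or $d:=\beta_2/\beta_1-\alpha_2/\alpha_1\ne0$.* Here $\beta_2:=0$ if $b=0$. This class contains plants of every relative degree $r\ge2$. Let
$$H(z):=\pm\frac{(z+K)Q(z)}{P(z)}=\pm\frac{\beta_1}{\alpha_1}\big(z^{1-r}+(K+d)z^{-r}+O(z^{-r-1})\big).$$
For odd $r$, the sign of $\operatorname{Re}H(i\omega)$ at infinity does not depend on $K$. For even $r$, it depends on $K$ through the sign of $K+d$, and $K(K+d)$ can be given either sign. Since $H(0)=\pm KQ(0)/P(0)$, we can choose $K$ and the overall sign so that $\operatorname{Re}H(i\omega)>0$ both near $\omega=0$ and for $|\omega|\ge\omega_1$, for some $\omega_1>0$.

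Fix $\tau_0\le\pi/\omega_1$, and choose $\alpha$ so that $L=\mu H$ with $\mu>0$ small. A root $z=\eta+i\omega$ with $\eta\ge0$ satisfies $e^{-\tau_0z}=1+\mu H(z)$, so it lies within $O(\mu)$ of $(2\pi i/\tau_0)\mathbb Z$. Hence $\operatorname{Re}H(i\omega)>0$ and $\tau_0\eta\le1$, which gives
$$1-\tau_0\eta/2\ge e^{-\tau_0\eta}\ge1+\mu\operatorname{Re}H(z)>1-\mu\eta\sup_{\operatorname{Re}z\ge0}|H'| .$$
This is impossible for small $\mu$.

## VI. Conclusion

The obstruction to exponential convergence found in [1] is removed by an arbitrarily small smooth modulation of the delay, provided that the nominal roots lie in the open left half-plane. Among small smooth periodic modulations, those that succeed are exactly the locked ones. Their periodic orbits also determine the best possible rate, up to finitely many modes. As in [1], we assumed that $\dot y$ is measured exactly. The effect of estimating it, an explicit lower bound on the rate, and the case of random modulations remain open.
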